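# The price of intersection: upper and lower bounds for the one-shot quantum joint typicality lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The intersection of a fixed number of classical tests, each with error $\epsilon$, has error $O(\epsilon)$. Sen's one-shot quantum joint typicality lemma gives a substitute for this fact when a $k$-partite quantum state is tested against products of its marginals. After attaching an ancilla and perturbing the state, it produces a single test with total error of order $\epsilon^{1/(2k+1)}$. The constant grows at least doubly exponentially with $k$.

For partitions of $k\ge3$ parties into at most $b$ blocks, we reduce the error to $2^{6k}\epsilon^{1/(2r+1)}$, where $r=\min\{b-1,\lfloor k/2\rfloor\}$. We prove that no dimension independent bound has a better exponent if $k$ is odd or $b\le k/2$. The lower bound covers arbitrary perturbations and ancillas of any finite size, provided that the ancillas start, as Sen's do, in a product of normalised projectors. In this model the optimal error is therefore $\Theta_k(\epsilon^{1/3})$ for bipartitions, and $\Theta_k(\epsilon^{1/k})$ for all partitions of an odd number of parties. For even $k$ and $b>k/2$, we place the optimal exponent between $1/(k+1)$ and $1/(k-1)$.

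## 1 Introduction

A simultaneous decoder must rule out several kinds of error with one measurement. Classically, one designs a test for each kind and intersects the tests. Sen [1] showed how to imitate this step for non-commuting tests, and his joint typicality lemma now underlies many inner bounds in quantum network information theory [2, 3, 4]. Its error, however, is much larger than the classical one. This paper determines how much of that loss is necessary.

### 1.1 Intersections in the classical and quantum settings

A *test* is an operator $0\le T\le I$. The hypothesis testing relative entropy [5] is defined by
$$2^{-D_H^\epsilon(\rho\|\sigma)}=\min\{\operatorname{Tr}T\sigma:\ T\text{ a test},\ \operatorname{Tr}T\rho\ge1-\epsilon\}.$$
If $\rho,\sigma_1,\dots,\sigma_m$ are classical, the pointwise minimum of the $m$ optimal tests accepts $\rho$ with probability at least $1-m\epsilon$. It accepts each $\sigma_j$ with probability at most $2^{-D_H^\epsilon(\rho\|\sigma_j)}$.

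Now let $\rho$ be a quantum state on $A_1\cdots A_k$, with marginals $\rho^B$ for $B\subseteq[k]$. For a partition $\pi$ of $[k]$, put $\rho_\pi=\bigotimes_{B\in\pi}\rho^B$. Let $\mathcal F_{k,b}$ be the set of partitions with at least two and at most $b$ blocks. Call a state *flat* if it is a normalised projector.

**Definition 1.** Fix $k,b,\epsilon$. A *$(\delta,\eta)$-solution* for $\rho$ consists of ancillas $K_1,\dots,K_k$, a product $\tau=\tau_1\otimes\cdots\otimes\tau_k$ of flat states on them, and a state $\rho'$ and a test $\Pi$ on $(A_1K_1)\cdots(A_kK_k)$, such that
$$\|\rho'-\rho\otimes\tau\|_1\le\delta,\qquad \operatorname{Tr}\Pi\rho'\ge1-\eta,$$
$$\operatorname{Tr}\Pi\rho'_\pi\le2^{-D_H^\epsilon(\rho\|\rho_\pi)}\quad\text{for all }\pi\in\mathcal F_{k,b}.\tag{1}$$
Let $\mathcal E_{k,b}(\epsilon)$ be the infimum of all $x$ such that every $k$-partite state, of any finite dimension, has an $(x,x)$-solution.

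Sen's ancillas are products of pure and maximally mixed states, so they have this form. Some restriction on $\tau$ is needed: parties sharing a long random string could satisfy (1) just by comparing their copies.

In this language, [1, Corollary 3] gives, for $0<\delta_0\le1$, solutions with
$$\delta=2^{k/2+1}\delta_0,\qquad \eta=2^{17(k+1)^k}\delta_0^{-2k}\epsilon+\delta.$$
The best choice of $\delta_0$ yields the order $\epsilon^{1/(2k+1)}$. The version for bipartitions in the introduction of [1] has order $\epsilon^{1/(4k)}$.

### 1.2 The results

**Theorem 1.** *Let $k\ge3$, $2\le b\le k$ and $0<\epsilon<1$. Put*
$$r=\min\{b-1,\lfloor k/2\rfloor\},\qquad r'=\min\{b-1,\lfloor(k-1)/2\rfloor\}.$$

*(i) For every $0<\delta\le1$, every $k$-partite state $\rho$ has a $(\delta,\eta)$-solution with*
$$\eta=2^{11kr}\,\epsilon/\delta^{2r}.$$
*One can take $\rho'=\rho\otimes\omega$, where $\omega$ and $\tau$ depend on $\rho$ only through its dimension.*

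*(ii) There is $c_{r'}>0$, depending only on $r'$, with the following property. For all $0<\delta\le c_{r'}$ and $\Lambda\ge1$, there is a $k$-partite state all of whose $(\delta,\eta)$-solutions satisfy*
$$\eta\ge c_{r'}\min\{1,\epsilon/\delta^{2r'}\}-\delta,$$
*even if the right side of (1) is multiplied by $\Lambda$.*

Take $\delta=(2^{11kr}\epsilon)^{1/(2r+1)}$ in (i), using the trivial bound $\mathcal E_{k,b}\le1$ if this exceeds one. In (ii), take $\delta$ to be a small multiple of $\epsilon^{1/(2r'+1)}$. This gives the following.

**Corollary 1.** *Under the same assumptions,*
$$\Omega_k\big(\epsilon^{1/(2r'+1)}\big)\le\mathcal E_{k,b}(\epsilon)\le2^{6k}\epsilon^{1/(2r+1)}.$$
*The exponents agree if $k$ is odd or $b\le k/2$. In particular, $\mathcal E_{k,2}(\epsilon)=\Theta_k(\epsilon^{1/3})$ for all $k\ge3$, and $\mathcal E_{k,k}(\epsilon)=\Theta_k(\epsilon^{1/k})$ for odd $k\ge3$.*

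For bipartitions, the constant in front of $\epsilon^{1/3}$ must be exponential in $k$; see the remark ending Section 6.

Part (i) follows from a more general statement, Lemma 1. That lemma allows classical conditioning registers, and it allows each $\rho_\pi$ to be replaced by an arbitrary state. Its loss is of order $\delta^{-2r}$, where $r$ is an interpolation degree of the family of partitions. For this more general statement, we show that the power of $\delta$ is optimal for every family of partitions (Proposition 3).

### 1.3 Why the loss appears

The upper bound uses Sen's tilting. Every set $S$ of parties gives the ancilla a small tilt, which survives in a product of marginals exactly when $S$ lies inside a block. Detecting $r$ tilts together costs a factor $\delta^{-2r}$. So the question is how many tilts must be examined together in order to tell the partitions apart.

For the lower bound, consider three parties. Two of them hold classical descriptions of unit vectors $x_0,x_1\in\mathbb C^D$ at distance about $\theta$. The third holds the quantum state $u\propto x_1-x_0$. We arrange that the test for one bipartition must reject $x_0$ almost perfectly, while the test for another must reject $x_1$ almost perfectly. Each demand alone costs about $\theta^2$, because $u$ is nearly orthogonal to both vectors. Together they force the rejection of $u$. A perturbation much smaller than $\theta$ cannot repair this. If $u$ occurs with probability about $\theta$, the individual errors are about $\theta^3$ and the joint error is about $\theta$. For more blocks, we replace the difference $x_1-x_0$ by a determinant.

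### 1.4 Related work

Tilting, random labels, and the definition of an intersection as the complement of a tilted span are all due to Sen [1]. He also obtained the factor $\delta^{-2}$ when there is only one quantum register. Wilde [6] recently treated multiple access channels using weak labels and a Gram matrix estimate. This avoids the doubly exponential constant in that setting, but he makes no claim about the general lemma or about global optimality. Proposition 2 below is an abstract form of the estimate of Sen and Wilde. What we add on the positive side is a single ancilla for all partitions, together with the bounds on the degree.

Mosonyi, Szilágyi and Weiner [7] showed that testing against two general quantum alternatives can be harder than testing against either one. Collins [8] disproved the multiparty typicality and simultaneous smoothing conjectures. Neither result bounds the error in Sen's lemma, where the alternatives are products of marginals of a state that may be perturbed. We know of no earlier lower bound of the kind in Theorem 1(ii).

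### 1.5 Organisation of the paper

Section 2 defines and computes the degree. Section 3 treats tilted spans, and Section 4 proves the joint typicality lemma. Section 5 gives the lower bound when only the ancilla is perturbed. Section 6 gives the lower bound for arbitrary perturbations, using a proposition proved in Appendix A. Section 7 lists open problems.

## 2 Preliminaries

Hilbert spaces are finite dimensional, and $\|\cdot\|_p$ is the Schatten $p$-norm. We use the same letter for a subspace and its projector.

Consider $k$ quantum parties, indexed by $[k]$, and $c\ge0$ classical parties. Put $n=c+k\ge2$. A *link* is a set of parties containing at least one quantum party. A *pattern*, called a pseudosubpartition in [1], is a set of links, no two of which share a quantum party. Its links are called *blocks*, and a quantum party in no block is *free*. When $c=0$, the patterns without free parties are the partitions of $[k]$.

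For a link $S$, let $\chi_S(\pi)$ be $1$ if $S$ lies inside a block of $\pi$, and $0$ otherwise. For a pattern $\alpha$, put $\chi_\alpha=\prod_{S\in\alpha}\chi_S$. If $S$ and $S'$ share a quantum party, then $\chi_S\chi_{S'}=\chi_{S\cup S'}$. Hence every product of at most $r$ functions $\chi_S$ equals some $\chi_\alpha$ with $|\alpha|\le r$.

**Definition 2.** A family $\mathcal F$ of patterns has *$(r,\Gamma)$-interpolation* if the indicator of each $\pi\in\mathcal F$, as a function on $\mathcal F$, equals $\sum_{|\alpha|\le r}a_{\pi\alpha}\chi_\alpha$ with real coefficients satisfying $\sum_\alpha|a_{\pi\alpha}|\le\Gamma$. The *degree* of $\mathcal F$ is the least $r$ for which this holds with some $\Gamma$.

Interpolation passes to subfamilies.

**Proposition 1.** *Each of the following families has at most $2^{2nr}$ members and has $(r,2^{2nr})$-interpolation:*

*(a) all patterns, with $r=k$;*

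*(b) for $c=0$ and $b\ge2$, all partitions with at most $b$ blocks, with $r=b-1$;*

*(c) for $c=0$, all partitions, with $r=\lfloor k/2\rfloor$.*

*For $k\ge3$, the degree of $\mathcal F_{k,b}$ is exactly $\min\{b-1,\lfloor k/2\rfloor\}$.*

**Proof:** A link $B$ lies in at most one block of a pattern. By inclusion and exclusion,
$$\iota_B=\sum_{S\supseteq B}(-1)^{|S\setminus B|}\chi_S$$
is the indicator that $B$ is a block. This sum has at most $2^{n-1}$ terms.

For (a), the indicator of $\pi$ is $\prod_{B\in\pi}\iota_B\prod_{i\text{ free}}(1-\chi_{\{i\}})$, which has at most $k$ factors. There are at most $2^{nk}$ patterns, since a pattern is determined by the block of each quantum party.

For (b), use $\prod_{B\in\pi}\iota_B$, and omit one factor if $\pi$ has exactly $b$ blocks. This is valid because a partition with at most $b$ blocks that contains $b-1$ of the blocks of $\pi$ must equal $\pi$. The family has at most $b^k\le2^{k(b-1)}$ members.

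For (c), expand $\prod_{B\in\pi}\iota_B$. On partitions we have $\chi_{\{i\}}=1$, so singletons can be deleted from each $\alpha$. At most $\lfloor k/2\rfloor$ blocks remain. The coefficient sum and the number of partitions are both at most $2^{k(k-1)}\le2^{2kr}$.

Finally, let $r=\min\{b-1,\lfloor k/2\rfloor\}$. It suffices to find nonzero weights on $\mathcal F_{k,b}$ that annihilate every $\chi_\alpha$ with $|\alpha|<r$.

If $k\ge2r+1$, name $2r+1$ of the parties $Z_1,\dots,Z_r,X_0,\dots,X_r$, and attach any others to $Z_1$. For a permutation $\mu$ of $\{0,\dots,r\}$, put
$$\pi(\mu)=\big\{\{X_{\mu(0)}\},\{Z_1,X_{\mu(1)}\},\dots,\{Z_r,X_{\mu(r)}\}\big\}.\tag{2}$$
Each $\chi_S(\pi(\mu))$ depends on at most one value of $\mu$. So $\chi_\alpha(\pi(\mu))$ ignores at least two values, and the weights $\operatorname{sgn}\mu$ work.

If $k=2r$, split the parties into two halves. Give each perfect matching $\mu$ between the halves the weight $\operatorname{sgn}\mu$. Give the weight $-\operatorname{sgn}\mu$ to each partition obtained by splitting one pair of $\mu$. After singletons are deleted, only partial matchings $\alpha$ contribute, and their weighted sum is $(1-r+|\alpha|)\sum_{\mu\supseteq\alpha}\operatorname{sgn}\mu$. The first factor vanishes for $|\alpha|=r-1$, and the second for $|\alpha|\le r-2$. $\square$

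## 3 Tilted spans along independent vectors

**Proposition 2.** *Let $v_j,g_j$ be finitely many vectors in a Hilbert space $\hat R$, with $\langle g_i|v_j\rangle=\delta_{ij}$. Put $M_0=(\sum_j\|g_j\|^2)\max_j\|v_j\|^2$. For any tests $T_j$ on $\mathcal H$, there is a test $\Theta$ on $\mathcal H\otimes\hat R$ such that*
$$\langle v_j|\Theta|v_j\rangle\le\|v_j\|^2\,T_j\quad\text{for all }j,\qquad I-\Theta\le M_0\sum_j(I-T_j)\otimes I.$$

**Proof:** First let the $T_j$ be projectors. Define $J:\bigoplus_j\ker T_j\to\mathcal H\otimes\hat R$ by $Jy=\sum_jy_j\otimes v_j$, and let $I-\Theta$ project onto its range. The range contains $\ker T_j\otimes v_j$, which gives the first inequality.

Since $y_j=(I\otimes\langle g_j|)Jy$, we have $\|y\|^2\le(\sum_j\|g_j\|^2)\|Jy\|^2$. This bounds the nonzero eigenvalues of $JJ^\dagger$ from below, so
$$I-\Theta\le\Big(\sum_j\|g_j\|^2\Big)JJ^\dagger=\Big(\sum_j\|g_j\|^2\Big)\sum_j(I-T_j)\otimes|v_j\rangle\langle v_j|.$$
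The second inequality follows.

For general tests, apply this argument to the projectors
$$\begin{pmatrix}T_j&\sqrt{T_j(I-T_j)}\\ \sqrt{T_j(I-T_j)}&I-T_j\end{pmatrix}$$
on $\mathcal H\oplus\mathcal H$. Then compress $\Theta$ and both inequalities to the first summand. $\square$

## 4 The joint typicality lemma

We first construct the ancilla. Fix $0<\delta,\gamma\le1$, and put
$$t=2^{-n-2}\delta^2,\qquad L=\lceil2^{n+1}/(t\gamma)\rceil.$$
Every party $j$ holds a label $\ell_j\in\mathbb Z_L$. For a link $S$, let $\ell(S)=\sum_{j\in S}\ell_j$, and let $h(S)$ be the least quantum party in $S$. Each quantum party $i$ also holds a register $R_i$. Its orthonormal basis consists of $|*\rangle$ and the vectors $|S,a\rangle$ with $h(S)=i$ and $a\in\mathbb Z_L$. Define unit vectors
$$\phi_i(\ell)=N_i^{-1/2}\Big(|*\rangle+\sqrt t\sum_{h(S)=i}|S,\ell(S)\rangle\Big).$$
The normalising constants satisfy $N:=\prod_iN_i\le e^{2^nt}=e^{\delta^2/4}<2$.

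In each of the following states, $\ell$ is uniformly random and is stored in the label registers.

- In $\tau$, every $R_i$ contains $|*\rangle$. This is a product of flat states.
- In $\omega$, every $R_i$ contains $\phi_i(\ell)$.
- In $\omega_\pi$, each block $B\in\pi$ independently draws a string $\ell^B$ that equals $\ell$ on $B$ and is uniform elsewhere. Then $R_i$ contains $\phi_i(\ell^B)$ if $i\in B$, and $|*\rangle$ if $i$ is free.

For a partition, $\omega_\pi=\bigotimes_{B\in\pi}\omega^B$, in agreement with our earlier notation. Each party holds $O(n+\log\frac1{\delta\gamma})$ ancilla qubits.

**Lemma 1 (Joint typicality, intersection case).** *Let $\mathcal F$ have $(r,\Gamma)$-interpolation, and put $M=2|\mathcal F|\Gamma^2t^{-r}$. Let $T_\pi$, $\pi\in\mathcal F$, be tests on a Hilbert space $\mathcal H$. There is a test $\Pi$ on $\mathcal H$ and the ancilla such that, for all states $\rho,\sigma$ on $\mathcal H$:*

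1. $\|\omega-\tau\|_1\le\delta$;
2. $\operatorname{Tr}\Pi(\rho\otimes\omega)\ge1-M\sum_{\pi\in\mathcal F}\operatorname{Tr}(I-T_\pi)\rho$;
3. $\operatorname{Tr}\Pi(\sigma\otimes\omega_\pi)\le\max\{\operatorname{Tr}T_\pi\sigma,\gamma\}$ *for every* $\pi\in\mathcal F$.

*For the families (a)–(c) of Proposition 1 and their subfamilies, one can take $M\le2^{9nr}\delta^{-2r}$.*

**Proof:** For each $\ell$, the pure states in $\omega$ and $\tau$ have squared overlap $1/N$. Hence $\|\omega-\tau\|_1=2\sqrt{1-1/N}\le\delta$.

Let $\hat R_i$ have the orthonormal basis consisting of $|*\rangle$ and the vectors $|S\rangle$ with $h(S)=i$. In $\hat R=\bigotimes_i\hat R_i$, put
$$v_\pi=\bigotimes_i\Big(|*\rangle+\sqrt t\sum_{h(S)=i}\chi_S(\pi)|S\rangle\Big),\qquad\|v_\pi\|^2\le N<2.$$
For a pattern $\alpha$, let $|\alpha\rangle$ be the basis vector with $|S\rangle$ in position $h(S)$ for each $S\in\alpha$, and $|*\rangle$ elsewhere. Then $\langle\alpha|v_\pi\rangle=t^{|\alpha|/2}\chi_\alpha(\pi)$. The vectors
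$$g_\pi=\sum_{|\alpha|\le r}a_{\pi\alpha}t^{-|\alpha|/2}|\alpha\rangle$$
therefore satisfy $\langle g_\pi|v_{\pi'}\rangle=\delta_{\pi\pi'}$ on $\mathcal F$, and $\|g_\pi\|^2\le\Gamma^2t^{-r}$. Proposition 2 gives a test $\Theta$ with $M_0\le M$. Define
$$C_\ell=\bigotimes_i\Big(|*\rangle\langle*|+\sum_{h(S)=i}|S\rangle\langle S,\ell(S)|\Big),\qquad\Pi=\sum_\ell|\ell\rangle\langle\ell|\otimes C_\ell^\dagger\Theta C_\ell.$$
Each $C_\ell$ is a contraction, so $\Pi$ is a test. Claim 2 holds because $C_\ell\bigotimes_i\phi_i(\ell)$ is a unit vector.

For Claim 3, say that a *collision* occurs if $\ell^B(S)=\ell(S)$ for some $B\in\pi$ and some link $S\not\subseteq B$ with $h(S)\in B$. This has probability at most $2^n/L\le t\gamma/2$. Without a collision, $C_\ell$ maps the contents of the registers $R_i$ to a fixed multiple $y$ of $v_\pi$, with $\|y\|\le1$. The acceptance probability is then at most $\|y\|^2\operatorname{Tr}T_\pi\sigma$.

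If there is no pair $(B,S)$ as above, collisions are impossible and we are done. Otherwise $C_\ell$ deletes a component of some $\phi_i(\ell^B)$, so $\|y\|^2\le1-t/N_i\le1-t/2$. Thus
$$\operatorname{Tr}\Pi(\sigma\otimes\omega_\pi)\le(1-t/2)\operatorname{Tr}T_\pi\sigma+(t/2)\gamma,$$
which proves Claim 3.

For the families of Proposition 1, $M\le2^{1+6nr+(n+2)r}\delta^{-2r}\le2^{9nr}\delta^{-2r}$. $\square$

**Remark:** For a classical quantum state $\rho$, the negative hypotheses that [1, Lemma 1] forms from $\rho'=\rho\otimes\omega$ are the original ones tensored with $\omega_\pi$. If the $T_\pi$ are block diagonal in the classical registers, so is $\Pi$. Case (a) therefore gives the conclusions of that lemma, with a different ancilla, and replaces its constant $2^{2^{ck+4}(k+1)^k}$ by $2^{9k(c+k)}$. For this full family of patterns, the power of $\delta$ is unchanged.

**Proof of Theorem 1(i):** Let $d=\dim A_1\cdots A_k$ and $\lambda=(1-\epsilon)/(4b)$. We claim that $2^{-D_H^\epsilon(\rho\|\rho_\pi)}\ge\gamma:=\lambda^{b+1}/d$ for all $\pi\in\mathcal F_{k,b}$.

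Let $P_B$ project onto the eigenvalues of $\rho^B$ that are at least $\lambda/\dim A_B$, and put $P=\bigotimes_{B\in\pi}P_B$. Then $\rho_\pi\ge\lambda^bP/d$ and $\operatorname{Tr}(I-P)\rho\le b\lambda$. If $\operatorname{Tr}T\rho\ge1-\epsilon$, then
$$\operatorname{Tr}TP\ge\|T^{1/2}P\rho^{1/2}\|_2^2\ge\big(\sqrt{1-\epsilon}-\sqrt{b\lambda}\big)^2\ge\lambda.$$
This proves the claim. Apply Lemma 1 with $c=0$, this $\gamma$, and the optimal tests $T_\pi$. Since $(\rho\otimes\omega)_\pi=\rho_\pi\otimes\omega_\pi$ and $|\mathcal F_{k,b}|\le2^{2kr}$, the result follows. $\square$

Unions can be added at the same cost as in [1, Theorem 1].

**Corollary 2 (Unions of intersections).** *In the setting of Lemma 1, let $\rho_1,\dots,\rho_s$ and $\sigma_\pi$, $\pi\in\mathcal F$, be arbitrary states on $\mathcal H$. Let $0\le\epsilon_{i\pi}<1$ and $0<\beta<1$. There is a test $\hat\Pi$ such that, for all $i$ and $\pi$,*
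$$\operatorname{Tr}\hat\Pi(\rho_i\otimes\omega)\ge1-\beta-M\sum_{\pi'\in\mathcal F}\epsilon_{i\pi'},$$
$$\operatorname{Tr}\hat\Pi(\sigma_\pi\otimes\omega_\pi)\le\frac{1-\beta}\beta\sum_{j=1}^s\max\big\{2^{-D_H^{\epsilon_{j\pi}}(\rho_j\|\sigma_\pi)},\gamma\big\}.$$

**Proof:** Let $\Pi_i$ be the test that Lemma 1 forms from the optimal tests for $\rho_i$. Put $\hat\Pi=f(\sum_j\Pi_j)$, where $f(x)=x/(x+\frac\beta{1-\beta})$. As $f$ is operator monotone,
$$(1-\beta)\Pi_i\le f(\Pi_i)\le\hat\Pi\le\tfrac{1-\beta}\beta\textstyle\sum_j\Pi_j.\qquad\square$$

## 5 A lower bound when only the ancilla is perturbed

From now on $c=0$. Given a product $\tau$ of flat states, let $K_B^\circ\subseteq K_B$ be the support of $\tau^B$, and let $\kappa_B$ be its dimension. We drop the subscript when $B=[k]$.

The next proposition shows that no ancilla can replace $\delta^{-2r}$ in Lemma 1 by $o(\delta^{-2r})$, where $r$ is the degree.

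**Proposition 3.** *Let $\mathcal F$ be a family of partitions of $[k]$ of degree $r\ge1$. For all sufficiently small $\delta$, there are qubit states $\rho,\sigma_\pi$ and tests $T_\pi$, with $\operatorname{Tr}T_\pi\sigma_\pi=0$ and $\sum_\pi\operatorname{Tr}(I-T_\pi)\rho=O_k(\delta^{2r})$, for which the following holds. If $\omega$ is any state within trace norm $\delta$ of a product $\tau$ of flat states, and a test $\Pi$ satisfies $\operatorname{Tr}\Pi(\sigma_\pi\otimes\omega_\pi)\le\delta^{2r}$ for all $\pi\in\mathcal F$, then $\operatorname{Tr}\Pi(\rho\otimes\omega)\le1/2$.*

**Proof:** Implied constants depend only on $k$. By the definition of degree, there are real weights $a_\pi$ with $\max_\pi|a_\pi|=a_{\pi_0}=1$ that annihilate all $\chi_\alpha$ with $|\alpha|<r$. Let $\theta=C\delta^r\le1$ for a large constant $C$. Put $y_{\pi_0}=|0\rangle+\theta|1\rangle$, and $y_\pi=|0\rangle$ for $\pi\ne\pi_0$. Let $\sigma_\pi$ be the pure state along $y_\pi$. Take $T_\pi=I-\sigma_\pi$ and $\rho=|1\rangle\langle1|$. The individual errors sum to at most $\theta^2$.

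Put $\lambda=2^{k+4}\delta\le1$. For nonempty $B$, the restriction of $\kappa_B(\omega^B-\tau^B)$ to $K_B^\circ$ has trace norm at most $\kappa_B\delta$. It therefore has operator norm at most $\lambda$ on a subspace $G_B$ of codimension at most $2^{-k-4}\kappa_B$. Let $I_B$ be the inclusion of $K_B^\circ$ in $K_B$, and put
$$V_B=I_B+\kappa_B(\omega^B-\tau^B)G_B.$$
Then $\|V_B-I_B\|_\infty\le\lambda$ and $V_BG_B=\kappa_B\omega^BG_B$. Consequently
$$V_BG_BV_B^\dagger\le\kappa_B^2\|G_B\omega^BG_B\|_\infty\,\omega^B\le2\kappa_B\,\omega^B.\tag{3}$$

Define operators $C_S$ recursively by $V_B=\sum_\alpha\bigotimes_{S\in\alpha}C_S$, where $\alpha$ runs over the partitions of $B$. Then $C_{\{i\}}=V_{\{i\}}$, and induction gives $\|C_S\|_\infty=O(\delta)$ for $|S|\ge2$. Also
$$V_\pi:=\bigotimes_{B\in\pi}V_B=\sum_\alpha\chi_\alpha(\pi)\bigotimes_{S\in\alpha}C_S,$$
where $\alpha$ now runs over the partitions of $[k]$. The weights $a_\pi$ annihilate every term with fewer than $r$ non-singleton blocks. Thus $\sum_\pi a_\pi V_\pi=O(\delta^r)$ in operator norm, and
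$$\sum_\pi a_\pi\,y_\pi\otimes V_\pi=\theta|1\rangle\otimes I_{[k]}+O(\delta^r+\theta\delta).\tag{4}$$

Let $G$ be the intersection of all the subspaces $G_B\otimes K^\circ_{[k]\setminus B}$. Its codimension in $K^\circ$ is at most $\kappa/16$. By (3),
$$\kappa^{-1}\|\Pi^{1/2}(y_\pi\otimes V_\pi)G\|_2^2\le2^{k+1}\delta^{2r}.$$
For $C$ large and $\delta$ small, (4) now gives $\kappa^{-1}\|\Pi^{1/2}(|1\rangle\otimes G)\|_2^2\le1/16$. Hence $\operatorname{Tr}\Pi(\rho\otimes\tau)\le1/8$, and $\operatorname{Tr}\Pi(\rho\otimes\omega)\le1/8+\delta\le1/2$. $\square$

## 6 A lower bound for arbitrary perturbations

We now prove Theorem 1(ii). The negative hypotheses must now be products of marginals, and the perturbation may depend on the state. In this section we write $r$ for $r'$ and put $m=r+1$.

We use the parties $Z_1,\dots,Z_r,X_0,\dots,X_r$ and the partitions (2), which lie in $\mathcal F_{k,b}$. Any further parties hold one-dimensional systems, and their ancillas are merged with that of $Z_1$. It is convenient to add a dummy one-dimensional system $Z_0$ without an ancilla. There are then $m^2$ possible blocks $B=(i,j)=\{Z_i,X_j\}$, with $0\le i,j\le r$. We call $i$ the *row* of the block.

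Put $C_r=440\,m^52^mm!$ and $c_r=\frac12(2C_r)^{-2r}$. Given $0<\delta\le c_r$, choose $\theta\in[C_r\delta,2C_r\delta]$ with $\theta^2$ rational. Then $\theta\le1/m$. Put
$$q=\min\{1/2,\ \epsilon\theta^{-2r}\}.$$
Choose $D$ such that $\theta^2D/4$ is a positive integer and
$$m!\,\theta^{-r}\sqrt{3\Lambda\delta^{-4m}/D}\le1/4.\tag{5}$$

### 6.1 Constructing the state

Let $\mathcal X=\{\pm D^{-1/2}\}^D$, a set of unit vectors. Take $x_*\in\mathcal X$ and $m$ disjoint sets of $\theta^2D/4$ coordinates. Obtain $x_j$ from $x_*$ by changing the signs on the $j$th set. Then $x_j=x_*+\theta e_j$, where the $e_j$ are orthonormal and $\langle x_*|e_j\rangle=-\theta/2$. Let $\Omega\subseteq\mathcal X^m$ be the set of all tuples $\mathbf x=(x_0,\dots,x_r)$ obtained in this way. Put $\varpi=|\Omega|/|\mathcal X|^m$.

For $\mathbf x\in\Omega$, define
$$w_\mu=x_{\mu(1)}\otimes\cdots\otimes x_{\mu(r)},\qquad v=\sum_\mu\operatorname{sgn}(\mu)\,w_\mu,\qquad u=v/\|v\|.$$
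Substitute $x_j=x_*+\theta e_j$ in $v$. Terms with $x_*$ in position $i$ cancel on exchanging $\mu(0)$ and $\mu(i)$. This leaves $v=\theta^r\sum_\mu\operatorname{sgn}(\mu)\bigotimes_{i\ge1}e_{\mu(i)}$. Since $\langle x_j|e_l\rangle=\theta(\delta_{jl}-\frac12)$, the same cancellation gives $\langle w_\mu|v\rangle=\operatorname{sgn}(\mu)\theta^{2r}$. Therefore
$$\|v\|^2=m!\,\theta^{2r},\qquad|\langle w_\mu|u\rangle|^2=\theta^{2r}/m!.\tag{6}$$

Next we attach tags, in the manner of polynomial hashing. Choose a prime $Q\ge\max\{2^D,m^2D/\varpi,\delta^{-6}\}$ and an injection $x\mapsto\bar x$ from $\mathcal X$ to $\mathbb F_Q$. Party $X_j$ holds a classical symbol $s_j=(x_j,a_j,z_j)$ in $\mathcal S=\mathcal X\times\mathbb F_Q^2$. Let $\nu$ be the distribution of $\mathbf s=(s_0,\dots,s_r)$ in which $\mathbf x$ is uniform on $\Omega$ and the tags $a_j,z_j$ are independent and uniform.

For $B=(i,j)$, let $E_B$ be the event
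$$z_j+2z_{j+1}=i+\bar x_ja_{j+1}+a_ja_{j+1}^2,$$
where $j+1$ is taken modulo $m$. Let $\nu_B$ be $\nu$ conditioned on $E_B$. It is uniform on its support. We need three properties.

- **(T1)** For each $l$, the triple $(\mathbf x,a_l,z_l)$ has the same distribution under $\nu_B$ as under $\nu$. In particular, $s_l$ is uniform on $\mathcal S$.
- **(T2)** The event $E_B$ has probability at most $1/Q$ under $\nu$, under $\nu_{B'}$ for $B'\ne B$, and under the uniform distribution on $\mathcal S^m$.
- **(T3)** Write $s\sim y$ if $(s_j,(s_l)_{l\ne j})=(s,y)$ is in the support of $\nu_B$. All $s$ have the same number $g$ of neighbours $y$. Distinct $s,s'$ have at most $2g/Q$ common neighbours.

For (T1), note that one of $z_j,z_{j+1}$ remains free once $(\mathbf x,a_l,z_l)$ is fixed, and that $\Omega$ is invariant under signed permutations of the coordinates. For (T2), events with the same $j$ are disjoint, while the linear forms $z_j+2z_{j+1}$ are pairwise linearly independent because $Q>3$. For (T3), $a_{j+1}$ is uniform given $s_j$. A common neighbour of $(x,a,z)$ and $(x',a',z')$ satisfies
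$$z-z'=(\bar x-\bar x')a_{j+1}+(a-a')a_{j+1}^2,$$
and this equation has at most two solutions $a_{j+1}$.

Let $Z_1,\dots,Z_r$ be copies of $\mathbb C^D$. Define
$$\psi_*=\mathbb E_{\mathbf s\sim\nu}\,|\mathbf s\rangle\langle\mathbf s|\otimes|u\rangle\langle u|.$$
For $B=(i,j)$, let $\psi_B$ be the state in which $\mathbf s\sim\nu_B$, the register $Z_i$ contains $x_j$, and the other $Z$ registers are maximally mixed. For $i=0$ they are all maximally mixed. Our state is
$$\rho=q\,\psi_*+p\sum_B\psi_B,\qquad p=\frac{1-q}{m^2}\ge\frac1{2m^2}.$$

### 6.2 Each partition has a good test

By (T1), the marginal of $\rho$ on $Z_iX_j$, for $i\ge1$, has the form $\mathbb E_s|s\rangle\langle s|\otimes\xi_{ij}(x)$, where $s=(x,a,z)$ is uniform. By symmetry, $\xi_{ij}(x)$ commutes with the signed permutation matrices that fix $x$. These act on $x^\perp$ by the standard irreducible representation of the symmetric group. By Schur's lemma, $\xi_{ij}(x)$ is a convex combination of $|x\rangle\langle x|$ and the maximally mixed state on $x^\perp$.

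Under $\rho_{\pi(\mu)}$, therefore, $\mathbf s$ is uniform on $\mathcal S^m$. Given $\mathbf s$, the state of the $Z$ registers has norm at most $1/(D-1)$ on the invariant subspace $w_\mu^\perp$.

Consider the test that reads $\mathbf s$ and accepts if some $E_B$ holds. Otherwise, if $\mathbf x\in\Omega$, it projects onto the normalised component of $u$ orthogonal to $w_\mu$. In all other cases it rejects. By (6), it rejects $\rho$ with probability at most $q\theta^{2r}\le\epsilon$. By (T2),
$$2^{-D_H^\epsilon(\rho\|\rho_{\pi(\mu)})}\le\frac{m^2}Q+\frac\varpi{D-1}\le\frac{3\varpi}D.\tag{7}$$

### 6.3 No single test is good

Fix a $(\delta,\eta)$-solution, with the extra factor $\Lambda$ allowed in (1). For $B=(i,j)$ and $s=(x,a,z)$, define an isometry
$$W_B(s):K_B^\circ\to Z_iX_jK_B,\qquad|l\rangle\mapsto|x\rangle|s\rangle|l\rangle,$$
with $|x\rangle$ omitted if $i=0$. Let $H_B$ be the spectral projector of $(\rho')^B$ for the eigenvalues that are at least $\delta^4/(|\mathcal S|\kappa_B)$. Put $\bar H_B=I-H_B$.

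The components $\psi_B$ were included to secure the following estimate. It is essential that the bound is of order $\delta$ rather than $\sqrt\delta$.

**Proposition 4.** *For every block $B$ and uniform $s\in\mathcal S$,*
$$\mathbb E_s\,\kappa_B^{-1}\|\bar H_BW_B(s)\|_1\le11m^2\delta.$$

The proof is in Appendix A. We use the proposition in three steps.

*Step 1: a large good subspace.* Put $\lambda=\theta/(4m\,2^mm!)$, so that $\lambda\ge110m^4\delta$. Let $G_B(s)\subseteq K_B^\circ$ be spanned by the right singular vectors of $\bar H_BW_B(s)$ with singular value at most $\lambda$. Let $G(\mathbf s)\subseteq K^\circ$ be the intersection of $G_B(s_j)\otimes K^\circ_{[k]\setminus B}$ over all $B=(i,j)$. Codimensions are subadditive, so Proposition 4 and Markov's inequality give
$$\mathbb E_\nu\operatorname{codim}G(\mathbf s)\le m^2\cdot\frac{11m^2\delta}\lambda\,\kappa\le\frac\kappa{10}.\tag{8}$$

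*Step 2: the determinant survives the perturbation.* Fix $\mathbf s$ in the support of $\nu$. Define
$$W_\mu=\bigotimes_{i=0}^rW_{(i,\mu(i))}(s_{\mu(i)}),\qquad H_\mu=\bigotimes_{i=0}^rH_{(i,\mu(i))},\qquad W_*|l\rangle=|u\rangle|\mathbf s\rangle|l\rangle.$$
Then $\sum_\mu\operatorname{sgn}(\mu)W_\mu=\|v\|W_*$. We claim that
$$\Big\|\Big(\sum_\mu\operatorname{sgn}(\mu)H_\mu W_\mu-\|v\|W_*\Big)G(\mathbf s)\Big\|_\infty\le\frac{\|v\|}4.\tag{9}$$

Expand each factor as $H_BW_B=W_B-\bar H_BW_B$. Group the terms by the set $J$ of rows in which the second summand is chosen, and by the restriction of $\mu$ to $J$. The group with $J=\emptyset$ is $\|v\|W_*$.

Let $J\ne\emptyset$ and put $a=m-|J|$. There are $m!/a!$ possible restrictions of $\mu$ to $J$. Once one is fixed, the factors in the rows of $J$ are fixed. They act on disjoint blocks, so they contribute a factor at most $\lambda^{|J|}$ to the norm on $G(\mathbf s)$.

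The other factors act as the inclusion on the remaining ancillas and prepare the remaining symbols $s_j$. Summed over the extensions of $\mu$, they also prepare the vector
$$\sum_\mu\operatorname{sgn}(\mu)\bigotimes_{i\notin J,\ i\ge1}x_{\mu(i)}.$$
Substitute $x_j=x_*+\theta e_j$ here. Call a row outside $J$ *constant* in a term if it is row $0$ or carries $x_*$. Terms with two constant rows cancel on exchanging the values of $\mu$ in those rows. At most $(a+1)\,a!$ terms remain, each of norm at most $\theta^{a-1}=\theta^{r-|J|}$. This bound also holds for $a=0$, since $\theta\le1$.

As $a+1\le m$ and $\lambda\le\theta$, the left side of (9) is at most
$$\sum_{J\ne\emptyset}m\,m!\,\lambda^{|J|}\theta^{r-|J|}\le m\,2^mm!\,\lambda\theta^{r-1}=\theta^r/4.$$
By (6), this proves (9).

*Step 3: the test rejects $\psi_*$.* For operators $Y(\mathbf s)$ with domain $K^\circ$, define the seminorm
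$$[Y]=\big(\mathbb E_\nu\,\kappa^{-1}\|\Pi^{1/2}Y(\mathbf s)\|_2^2\big)^{1/2}.$$
Then $[W_*]^2=\operatorname{Tr}\Pi(\psi_*\otimes\tau)$. The distribution $\nu$ is uniform on $\varpi|\mathcal S|^m$ points, and the ranges of $W_\mu$ for different $\mathbf s$ are orthogonal. Moreover, $H_\mu\le\delta^{-4m}|\mathcal S|^m\kappa\,\rho'_{\pi(\mu)}$. With (7), this gives
$$[H_\mu W_\mu]^2\le\frac{\operatorname{Tr}\Pi H_\mu}{\varpi|\mathcal S|^m\kappa}\le\frac{\operatorname{Tr}\Pi\rho'_{\pi(\mu)}}{\varpi\,\delta^{4m}}\le\frac{3\Lambda}{D\,\delta^{4m}}.$$
By (9), (6) and (5), we get $[W_*G]\le\frac14+\frac14$. By (8),
$$\operatorname{Tr}\Pi(\psi_*\otimes\tau)=[W_*G]^2+[W_*(I-G)]^2\le\tfrac14+\tfrac1{10}<\tfrac12.$$
It follows that
$$\eta\ge\operatorname{Tr}(I-\Pi)\rho'\ge q/2-\delta\ge c_r\min\{1,\epsilon/\delta^{2r}\}-\delta.$$
This completes the proof of Theorem 1(ii). $\square$

**Remark:** The constant for bipartitions must be exponential in $k$, already for classical states. Let $k\ge3$ and $F=2^{k-1}-1$. We show that $\mathcal E_{k,2}(1/F)\ge1/100$.

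For each bipartition $\pi$, let $\psi(\pi)$ be the state in which each block shares its own independent uniform symbol from $[N]$. Let $\rho$ be the average of these $F$ states. The test "two parties on opposite sides of $\pi$ agree" rejects $\rho$ with probability at most $1/F$. It accepts $\rho_\pi$ with probability at most $k^2/N$.

Take any $(\delta,\eta)$-solution, and extend $\rho\otimes\tau$ by a classical register recording $\pi$. Uhlmann's theorem and the Fuchs–van de Graaf inequalities [9] then express $\rho'$ as an average of positive operators $\psi'(\pi)$, such that the errors $e_\pi=\|\psi'(\pi)-\psi(\pi)\otimes\tau\|_1$ have average at most $2\sqrt\delta$. The product of the marginals of $\psi'(\pi)$ across $\pi$ is at most $F^2\rho'_\pi$, and lies within $2e_\pi+e_\pi^2$ of $\psi(\pi)\otimes\tau$. So $\Pi$ accepts the latter state with probability at most $F^2k^2/N+3e_\pi$. Averaging gives
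$$1-\eta\le F^2k^2/N+6\sqrt\delta+\delta.$$
For large $N$, this excludes $\delta=\eta=1/100$.

## 7 Conclusion and open problems

In the model of Definition 1, the error of the joint typicality lemma for bipartitions is of order exactly $\epsilon^{1/3}$, for any fixed number $k\ge3$ of parties. When $k\ge2b-1$, the error for $b$ blocks is of order exactly $\epsilon^{1/(2b-1)}$. In this range the exponent depends only on the number of blocks, and the classical linear bound is unattainable.

For even $k$ and $b>k/2$, the exponents $1/(k+1)$ and $1/(k-1)$ do not meet. By Propositions 1 and 3, a better upper bound cannot come from strengthening Lemma 1 itself. It would have to use the relation between the state and its marginals.

Our lower bounds assume flat ancillas, and we do not know whether other product states can help. The states in Section 6 also have large dimension, so bounds with a mild dependence on the dimension remain possible. Finally, the lower bounds concern the lemma only. They are not converses for coding problems, where decoders need not come from a single joint typicality test.

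## References

[1] P. Sen. Unions, intersections and a one-shot quantum joint typicality lemma. *Sādhanā* 46, 57, 2021. arXiv:1806.07278.

[2] P. Sen. Inner bounds via simultaneous decoding in quantum network information theory. arXiv:1806.07276, 2018.

[3] D. Ding, H. Gharibyan, P. Hayden and M. Walter. A quantum multiparty packing lemma and the relay channel. arXiv:1809.10149, 2018.

[4] T. Kubo and H. Nagaoka. Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels. arXiv:2611.07462, 2026.

[5] L. Wang and R. Renner. One-shot classical-quantum capacity and hypothesis testing. *Physical Review Letters* 108, 200501, 2012.

[6] M. M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. arXiv:2610.15955, 2026.

[7] M. Mosonyi, Z. Szilágyi and M. Weiner. On the error exponents of binary state discrimination with composite hypotheses. arXiv:2011.04645, 2020.

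[8] B. Collins. The failure of simultaneous quantum typicality. arXiv:2609.25726, 2026.

[9] J. Watrous. *The Theory of Quantum Information*, Chapter 3. Cambridge University Press, 2018.

## Appendix A: Proof of Proposition 4

Fix $B=(i,j)$, and write $W_s=W_B(s)$ and $\bar H=\bar H_B$. The projectors $P_s=W_sW_s^\dagger$ are mutually orthogonal. Put
$$F_s=W_s^\dagger\bar HW_s,\qquad R=\sum_sW_s(F_s+\delta^2)^{-1/2}W_s^\dagger,\qquad A=\bar HR.$$
Both $R$ and $A$ have operator norm at most $1/\delta$ and rank at most $|\mathcal S|\kappa_B$ on the block $B$. When they act on the whole system, the identity on the other parties is understood. We will show that $A$ has norm at most $2$ on almost all of the support of $\psi_B\otimes\tau$, and then pair it with the perturbation.

### A.1 Reduction to a trace

In the notation of (T3), $\psi_B\otimes\tau=P/N$, where
$$P=\sum_{s\sim y}P_s\otimes|y\rangle\langle y|\otimes P_{\rm rest},\qquad N=\operatorname{Tr}P=|\mathcal S|\,g\,\kappa_B\operatorname{Tr}P_{\rm rest}.$$
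Here $P_{\rm rest}$ is the identity on the other $Z$ registers, tensored with the support projectors of the other ancillas.

For $f\ge0$ we have $\sqrt f\le f(f+\delta^2)^{-1/2}+\delta$. Since $\|\bar HW_s\|_1=\operatorname{Tr}\sqrt{F_s}$,
$$\mathbb E_s\,\kappa_B^{-1}\|\bar HW_s\|_1\le\mathbb E_s\,\kappa_B^{-1}\operatorname{Tr}\frac{F_s}{\sqrt{F_s+\delta^2}}+\delta=\frac{\operatorname{Tr}PA^\dagger}N+\delta.\tag{10}$$

### A.2 Bounding $A$ on most of $P$

Write
$$PA^\dagger AP=\sum_y\sum_{s,s'\sim y}P_sA^\dagger AP_{s'}\otimes|y\rangle\langle y|\otimes P_{\rm rest}=Y+Y',$$
where $Y$ collects the terms with $s=s'$. Since $P_sA^\dagger AP_s=W_sF_s(F_s+\delta^2)^{-1}W_s^\dagger\le P_s$, we have $Y\le P$.

The terms of $Y'$ are orthogonal in the Hilbert–Schmidt inner product. By (T3) and $Q\ge\delta^{-6}$,
$$\|Y'\|_2^2\le\frac{2g}Q\operatorname{Tr}P_{\rm rest}\sum_{s,s'}\|P_sA^\dagger AP_{s'}\|_2^2\le\frac{2g}Q\operatorname{Tr}P_{\rm rest}\cdot\frac{|\mathcal S|\kappa_B}{\delta^4}\le2\delta^2N.$$
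Let $P_1\le P$ be the spectral projector of $PA^\dagger AP$ for eigenvalues above $4$, and put $P_0=P-P_1$. Then $P_1Y'P_1\ge3P_1$, so $9\operatorname{Tr}P_1\le\|Y'\|_2^2$. Therefore
$$\|AP_0\|_\infty\le2,\qquad|\operatorname{Tr}P_1A^\dagger|\le\delta^{-1}\operatorname{Tr}P_1\le\delta N.\tag{11}$$

### A.3 Using the closeness of $\rho'$

Put $\Delta=\rho'P-pP/N$. The projector $P$ is supported on the classical event $E_B$. The projector onto that event commutes with every component of $\rho$. By (T2), each component $\psi\ne\psi_B$ thus satisfies $\|(\psi\otimes\tau)P\|_1\le1/Q$. Hence $\|\Delta\|_1\le\delta+1/Q\le2\delta$.

By cyclicity of the trace and $PP_0=P_0$,
$$\frac pN\operatorname{Tr}P_0A^\dagger=\operatorname{Tr}P_0A^\dagger\rho'-\operatorname{Tr}P_0A^\dagger\Delta.$$
By (11), the last term has modulus at most $4\delta$. For the first term, the Cauchy–Schwarz inequality and the definition of $H_B$ give
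$$|\operatorname{Tr}P_0A^\dagger\rho'|^2\le\operatorname{Tr}\big[R\bar H(\rho')^B\bar HR\big]\le\frac{\delta^4}{|\mathcal S|\kappa_B}\operatorname{Tr}R^2\le\delta^2.$$
So $|\operatorname{Tr}P_0A^\dagger|/N\le5\delta/p\le10m^2\delta$. Together with (10) and (11), this yields
$$\mathbb E_s\,\kappa_B^{-1}\|\bar HW_s\|_1\le10m^2\delta+2\delta\le11m^2\delta.\qquad\square$$
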